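\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\top}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\oa}{\overline{\alpha}}

\title{Sparsity-Constrained Linear Quadratic Regulation:\\
A Short Proof of the Greedy Guarantee and\\
a Counterexample to the Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon linear quadratic regulation from a given initial state when only a limited number of the inputs may be nonzero.
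Nishida and Okano stated bounds on the submodularity ratio and the curvature of the cost reduction, and deduced a performance guarantee for the greedy choice of actuation times.
We show that the curvature bound fails already for a double integrator over two steps, so their theorem cannot be proved as stated.
We give a short elementary proof of all its other assertions, and of the performance guarantee, under the original assumptions.
The bound on the submodularity ratio improves to at least its square root, and the guarantee holds for every schedule that uses the whole budget.
\end{abstract}

\section{Introduction}\label{sec:intro}

An actuator that stays idle most of the time saves energy and communication.
This observation underlies maximum hands-off control \cite{Nagahara2016} and a large literature on sparse control, surveyed in \cite{Ballotta2026}.
When the transient response also matters, it is natural to minimize a quadratic cost under a budget on the number of control actions \cite{Imer2006,Shi2013}.
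Choosing when to act is then a combinatorial problem, which has been approached by convex relaxation \cite{Jiao2023} and by greedy selection \cite{Chamon2019}.

Greedy selection is commonly analyzed through the submodularity ratio $\gamma$ \cite{Das2011} and the curvature $\alpha$ \cite{Bian2017}.
In \cite{Summers2019,Kohara2020}, these quantities have been estimated for the trace of an inverse matrix.
Nishida and Okano \cite{Nishida2024} have adapted such estimates to the linear quadratic regulation (LQR) cost, where the trace carries a weight of rank one.
Their Theorem~1 asserts that the cost reduction is monotone and that
\begin{equation}\label{eq:claim}
1\ge\gamma\ge\ug\ge0,\qquad 0\le\alpha\le\oa\le1,
\end{equation}
for an explicit constant $\ug$ and $\oa=1-\ug$.
Their Corollary~1 concludes that the greedy algorithm attains the fraction $(1-e^{-\oa\ug})/\oa$ of the optimal reduction.

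This paper gives a short proof of these results, except for the inequality $\alpha\le\oa$, which is false: one can have $\alpha=1$ with $\oa$ arbitrarily small.
Under the assumptions of \cite{Nishida2024}, we prove every other assertion of the theorem, with $\gamma\ge\ug$ strengthened to $\gamma\ge\ug^{1/2}$.
We show that the false inequality becomes true when $1-\alpha$ is replaced by the superadditivity ratio of \cite{Bogunovic2018}.
We also prove the corollary in full, without using curvature.

Instead of computing the optimal cost, we compare an optimal input with two trial inputs.
The first is a gradient step.
This idea is due to Elenberg \emph{et al.}\ \cite{Elenberg2018}, who extend \cite{Das2011}; see also \cite{Bogunovic2018}.
It suffices whenever the input matrix does not have full row rank.
The second trial input drives the state to zero in one step and covers the remaining case.
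To our knowledge, this second estimate and the counterexamples are new.

Section~\ref{sec:problem} states the control problem, and Section~\ref{sec:greedy} recalls the notions we need for set functions.
Section~\ref{sec:gain} expresses the marginal gain as the maximum of a quadratic function.
The theorem and the guarantee are proved in Section~\ref{sec:guarantee}.
Section~\ref{sec:examples} contains the counterexamples and a comparison with earlier arguments, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix, and $\lambda_i[Z]$ for the $i$th largest eigenvalue of a symmetric matrix $Z$.
A vector $h\in\bbR^{Nm}$ consists of blocks $h_0,\dots,h_{N-1}\in\bbR^m$.
For an index set $\Omega$, the vector $h_\Omega$ is obtained by setting the blocks outside $\Omega$ to zero, and $h$ is \emph{supported on} $\Omega$ if $h=h_\Omega$.

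\section{Problem formulation}\label{sec:problem}

Consider the plant
\[
x_{k+1}=Ax_k+Bu_k,\qquad k\in\cT:=\{0,\dots,N-1\},
\]
with $x_k\in\bbR^n$, $u_k\in\bbR^m$, and a given $x_0$.
For weights $Q_k\succeq0$ and $R_k\succ0$, the cost of an input sequence is
\begin{equation}\label{eq:cost}
\sum_{k=0}^{N}x_k^\T Q_kx_k+\sum_{k=0}^{N-1}u_k^\T R_ku_k.
\end{equation}
For $\cS\subseteq\cT$, let $J(\cS)$ be the minimum of \eqref{eq:cost} over the inputs supported on $\cS$.
Given an integer budget $1\le d\le N$, the problem is
\begin{equation}\label{eq:problem}
\max_{\cS\subseteq\cT,\ |\cS|\le d}\ f(\cS),\qquad f(\cS):=J(\emptyset)-J(\cS).
\end{equation}
We denote an optimal set by $\cS^*$.

\section{Greedy algorithm and measures of (non-)submodularity}\label{sec:greedy}

The marginal gain of $\Omega$ at $\cS$ is $\rho_\Omega(\cS):=f(\cS\cup\Omega)-f(\cS)$, and we abbreviate $\rho_{\{\omega\}}$ to $\rho_\omega$.
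The greedy algorithm starts from the empty set and, $d$ times, adds a new element of largest marginal gain.
Its output is denoted by $\cS^g$.

\begin{definition}[\cite{Das2011}]\label{def:gamma}
The \emph{submodularity ratio} is the largest $\gamma$ for which
$\sum_{\omega\in\Omega}\rho_\omega(\cS)\ge\gamma\rho_\Omega(\cS)$
whenever $\cS,\Omega\subseteq\cT$ are disjoint.
\end{definition}

\begin{definition}[\cite{Bian2017}]\label{def:alpha}
The \emph{curvature} is the smallest $\alpha$ for which
$\rho_j(\cS\cup\Omega)\ge(1-\alpha)\rho_j(\cS)$
whenever $\cS,\Omega\subseteq\cT$ and $j\in\cT\setminus(\cS\cup\Omega)$.
\end{definition}

\begin{definition}[\cite{Bogunovic2018}]\label{def:nu}
The \emph{superadditivity ratio} is the largest $\nu$ for which
$f(\Omega)\ge\nu\sum_{\omega\in\Omega}f(\{\omega\})$
whenever $\Omega\subseteq\cT$.
\end{definition}

Adding the elements of $\Omega$ one at a time shows that $\nu\ge1-\alpha$.
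Thus $\alpha$ limits the decrease of each marginal gain, whereas $\nu$ limits only the decrease of their sum.

\section{Explicit form of the marginal gain}\label{sec:gain}

From now on, inputs are written in the coordinates $w_k=R_k^{1/2}u_k$.
Define $v\in\bbR^{Nn}$ and $G_\omega\in\bbR^{Nn\times m}$, $\omega\in\cT$, through their block rows $k=1,\dots,N$:
\begin{align*}
[v]_k&=Q_k^{1/2}A^kx_0,\\
[G_\omega]_k&=\begin{cases}Q_k^{1/2}A^{k-1-\omega}BR_\omega^{-1/2}&k>\omega,\\0&k\le\omega.\end{cases}
\end{align*}
With $G=[G_0,\dots,G_{N-1}]$, the $k$th block of $v+Gw$ is $Q_k^{1/2}x_k$.
Hence the cost \eqref{eq:cost} equals
\[
V(w)=x_0^\T Q_0x_0+\|v+Gw\|^2+\|w\|^2.
\]
Put $H:=I+G^\T G$ and $\Lambda:=\lambda_1[H]$, so that $I\preceq H\preceq\Lambda I$.

Fix $\cS\subseteq\cT$.
Let $z$ minimize $V$ among the vectors supported on $\cS$, and let $g:=-G^\T v-Hz$.
The saving achieved by a change $h$ of the input is
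\[
\Delta(h):=V(z)-V(z+h)=2g^\T h-h^\T Hh,
\]
and the optimality of $z$ gives $g_\cS=0$.
By the definition of $J$,
\begin{equation}\label{eq:max}
\rho_\Omega(\cS)=\max\{\Delta(h): h\text{ is supported on }\cS\cup\Omega\}.
\end{equation}

The next lemma is the argument behind \cite[Theorem~1]{Elenberg2018}, written for a quadratic function of block variables.

\begin{lemma}\label{lem:gradient}
If $\Omega\subseteq\cT\setminus\cS$, then
\[
\|g_\Omega\|^2/\Lambda\le\rho_\Omega(\cS)\le\|g_\Omega\|^2.
\]
\end{lemma}

\begin{IEEEproof}
For the lower bound, take $h=g_\Omega/\Lambda$ in \eqref{eq:max}.
For the upper bound, every $h$ in \eqref{eq:max} satisfies $\Delta(h)\le2g_\Omega^\T h-\|h\|^2\le\|g_\Omega\|^2$.
\end{IEEEproof}

\section{Performance guarantee of the greedy algorithm}\label{sec:guarantee}

The matrices $L$ and $K(\cS)$ of \cite{Nishida2024} are $L=vv^\T$ and $K(\cS)=\sum_{\omega\in\cS}G_\omega G_\omega^\T$.
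In particular, $\Lambda=\lambda_1[I+K(\cT)]$.
Set
\begin{align*}
\tau_\omega&:=\tr[LK(\{\omega\})]=\|G_\omega^\T v\|^2,\\
\mu&:=\min_{\omega\in\cT}\lambda_n[I+K(\{\omega\})]\in[1,\Lambda],
\end{align*}
and let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest $\tau_\omega$.
The hypothesis of \cite[Theorem~1]{Nishida2024} is $\tau_{\max}>0$, and the constants in \eqref{eq:claim} are
\[
\ug:=\frac{\tau_{\min}}{\tau_{\max}}\Big(\frac{\mu}{\Lambda}\Big)^2,\qquad\oa:=1-\ug.
\]

\begin{remark}
Since $K(\{\omega\})$ has order $Nn$, the symbol $\lambda_n$ in \cite{Nishida2024} may mean either the $n$th largest or the smallest eigenvalue.
We use the first reading.
It gives the larger $\ug$, so our bounds hold for both.
The two readings agree in our counterexamples.
\end{remark}

\begin{theorem}\label{th:main}
Suppose that $\tau_{\max}>0$.
Then $f$ is monotone nondecreasing, $\alpha$ and $\oa$ lie in $[0,1]$, and
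\begin{gather*}
1\ge\gamma\ge\mu/\Lambda\ge\ug^{1/2}\ge\ug\ge0,\\
\nu\ge\mu/\Lambda\ge1-\oa.
\end{gather*}
\end{theorem}

The rank of $G_\omega$ is at most that of $B$, and hence at most $n$.
Every nonzero eigenvalue of $G_\omega^\T G_\omega$ is therefore at least $\mu-1$, that is,
\begin{equation}\label{eq:mu}
G_\omega^\T G_\omega\succeq(\mu-1)I\quad\text{on }(\ker G_\omega)^\perp.
\end{equation}
If $B$ has rank less than $n$, then $\mu=1$ and Lemma~\ref{lem:gradient} will suffice.
For $\mu>1$ we need a second lemma.
It says that the earliest instant of $\Omega$ alone yields a fixed share of what $\Omega$ could save if its inputs were free of cost.

\begin{lemma}\label{lem:deadbeat}
Let $\mu>1$, $\emptyset\ne\Omega\subseteq\cT\setminus\cS$, and $t=\min\Omega$.
For every $h$ supported on $\cS\cup\Omega$,
\[
\rho_t(\cS)\ge s\big(\Delta(h)+\|h_\Omega\|^2\big),\qquad s:=(\mu-1)/\Lambda.
\]
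\end{lemma}

\begin{IEEEproof}
As $\mu>1$, the matrix $G_t$ has rank $n$.
Its right factor $BR_t^{-1/2}$ thus has rank $n$ and the same kernel.
So there is an input $z+p$ that agrees with $z+h$ before time $t$, achieves $x_{t+1}=0$ with $p_t\perp\ker G_t$, and vanishes after time $t$; here we use $z_t=0$.
Since $t=\min\Omega$, the vector $p$ is supported on $\cS\cup\{t\}$.
Apart from $\|p_t\|^2$, this input pays only for the states up to time $t$ and the inputs before time $t$, which it shares with $z+h$.
Hence $V(z+p)-\|p_t\|^2\le V(z+h)-\|h_\Omega\|^2$, that is,
\begin{equation}\label{eq:compare}
\Delta(p)+\|p_t\|^2\ge\Delta(h)+\|h_\Omega\|^2.
\end{equation}

Let $q=p_{\{t\}}$.
We have $H^{-1}\preceq I-G^\T G/\Lambda$, because $1/\lambda\le1-(\lambda-1)/\Lambda$ for $\lambda\in[1,\Lambda]$.
By \eqref{eq:mu}, this gives $q^\T H^{-1}q\le(1-s)\|p_t\|^2$.
The Cauchy--Schwarz inequality
\[
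\|p_t\|^4=(q^\T p)^2\le(q^\T H^{-1}q)(p^\T Hp)
\]
and $s<1$ then yield $\|p_t\|^2\le(1-s)p^\T Hp$.
By \eqref{eq:max},
\begin{align*}
\rho_t(\cS)\ge\Delta(sp)&=s\big(\Delta(p)+(1-s)p^\T Hp\big)\\
&\ge s\big(\Delta(p)+\|p_t\|^2\big),
\end{align*}
and \eqref{eq:compare} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Enlarging $\cS$ enlarges the set of admissible inputs.
Thus $f$ is monotone, and so $\alpha\le1$.

To bound $\gamma$, take $\emptyset\ne\Omega\subseteq\cT\setminus\cS$ and put $\sigma=\sum_{\omega\in\Omega}\rho_\omega(\cS)$.
Lemma~\ref{lem:gradient}, applied to each singleton and then to $\Omega$, gives
\[
\Lambda\sigma\ge\|g_\Omega\|^2\ge\rho_\Omega(\cS).
\]
This proves $\gamma\ge\mu/\Lambda$ when $\mu=1$.
When $\mu>1$, let $h$ attain the maximum in \eqref{eq:max}.
Expanding $\|g_\Omega-\mu h_\Omega\|^2\ge0$, and applying Lemma~\ref{lem:deadbeat} to $\mu h/(\mu-1)$ with $\sigma\ge\rho_t(\cS)$, we obtain respectively
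\begin{align*}
\Lambda\sigma&\ge2\mu\,g^\T h-\mu^2\|h_\Omega\|^2,\\
(\mu-1)\Lambda\sigma&\ge2\mu(\mu-1)g^\T h-\mu^2\big(h^\T Hh-\|h_\Omega\|^2\big).
\end{align*}
Their sum is $\mu\Lambda\sigma\ge\mu^2\Delta(h)=\mu^2\rho_\Omega(\cS)$, so again $\gamma\ge\mu/\Lambda$.

Now take $\cS=\emptyset$, so that $g_\omega=-G_\omega^\T v\perp\ker G_\omega$ and $\|g_\omega\|^2=\tau_\omega$.
By \eqref{eq:max}, $f(\{\omega\})=g_\omega^\T(I+G_\omega^\T G_\omega)^{-1}g_\omega$.
Thus \eqref{eq:mu} and Lemma~\ref{lem:gradient} give
\begin{equation}\label{eq:empty}
f(\{\omega\})\le\frac{\tau_\omega}{\mu},\qquad f(\Omega)\ge\frac1\Lambda\sum_{\omega\in\Omega}\tau_\omega,
\end{equation}
which implies $\nu\ge\mu/\Lambda$.

Finally, $f(\{j\})>0$ for some $j$, by \eqref{eq:empty} and $\tau_{\max}>0$.
Taking $\cS=\emptyset$, $\Omega=\{j\}$ in Definition~\ref{def:gamma} gives $\gamma\le1$, and taking $\cS=\Omega=\emptyset$ in Definition~\ref{def:alpha} gives $\alpha\ge0$.
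The remaining inequalities follow from $0\le\ug\le(\mu/\Lambda)^2\le1$.
\end{IEEEproof}

The choice $\cS=\cS^g$ in the following statement recovers \cite[Corollary~1]{Nishida2024}.
If $\oa=0$, the factor $(1-e^{-\oa\ug})/\oa$ is read as its limit $\ug$.

\begin{corollary}\label{cor:main}
Suppose that $\tau_{\max}>0$.
Every $\cS\subseteq\cT$ with $|\cS|=d$ satisfies
\begin{equation}\label{eq:guarantee}
f(\cS)\ge\ug f(\cS^*)\ge\frac{1-e^{-\oa\ug}}{\oa}f(\cS^*).
\end{equation}
The greedy set also satisfies $f(\cS^g)\ge(1-e^{-\mu/\Lambda})f(\cS^*)$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:empty} and $\gamma\ge\mu/\Lambda$, we have $f(\cS)\ge d\tau_{\min}/\Lambda$ and
\[
f(\cS^*)\le\frac\Lambda\mu\sum_{\omega\in\cS^*}f(\{\omega\})\le\frac{d\tau_{\max}\Lambda}{\mu^2}.
\]
This proves the first inequality of \eqref{eq:guarantee}.
The second follows from $1-e^{-x}\le x$.

The last claim follows by the standard argument of \cite{Das2011}.
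At a current greedy set $\cS'$, Definition~\ref{def:gamma} with $\Omega=\cS^*\setminus\cS'$ and monotonicity show that the next gain is at least $(\gamma/d)(f(\cS^*)-f(\cS'))$.
After $d$ steps, the gap to $f(\cS^*)$ is at most $(1-\gamma/d)^df(\cS^*)\le e^{-\mu/\Lambda}f(\cS^*)$.
\end{IEEEproof}

\section{Counterexamples and comparison with the existing results}\label{sec:examples}

\subsection{Failure of the curvature bound}\label{subsec:counter}

Suppose that $\tau_j>0$ and that the unconstrained optimal input has $u_j=0$.
Then $\rho_j(\emptyset)>0$ by \eqref{eq:empty}, while $\rho_j(\cT\setminus\{j\})=0$.
This forces $\alpha=1$.

For a first instance, take $N=2$, $Q_k=I$, $R_k=1$, and
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=x_0=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Here $x_1=[1,\,1+u_0]^\T$ and $x_2=[2+u_0,\,1+u_0+u_1]^\T$, so
\[
V=8+8u_0+2u_1+4u_0^2+2u_0u_1+2u_1^2.
\]
The minimizer is $(u_0,u_1)=(-1,0)$, and
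\[
f(\{0\})=f(\{0,1\})=4,\qquad f(\{1\})=1/2.
\]
From the coefficients of $V$ we read $\tau_0=16$, $\tau_1=1$, and $\Lambda=3+\sqrt2$.
Since $B$ has rank one, $\mu=1$.
Therefore
\[
\alpha=1>1-\frac1{16(3+\sqrt2)^2}=\oa,
\]
contrary to \eqref{eq:claim}.
Both $\ug$ and $\rho_1(\{0\})/\rho_1(\emptyset)$ are continuous in the data near this instance, so the violation survives small perturbations.

In fact, no nontrivial upper bound on $\alpha$ can be given in terms of $\ug$ being close to one.

\begin{proposition}\label{prop:counter}
For every $\varepsilon>0$, there is an instance of Problem~\eqref{eq:problem} with $\tau_{\min}>0$, $\oa<\varepsilon$, and $\alpha=1$.
\end{proposition}

\begin{IEEEproof}
For an integer $M\ge1$, let $j=M^2$, $N=j+1$, $\theta=M/(M+1)$, and
\[
A=\diag\{1,1,0\},\quad B=[1,0,1]^\T,\quad x_0=[1,\theta,0]^\T.
\]
Let $Q_k=0$ for $k<N$, and define $Q_N$ by $\xi^\T Q_N\xi=\xi_1^2+(\xi_2-\xi_3)^2$.
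Let $R_k=M^3$ for $k<j$, and $R_j=M$.
The cost is
\[
\Big(1+\sum_{k\le j}u_k\Big)^2+(\theta-u_j)^2+M^3\sum_{k<j}u_k^2+Mu_j^2.
\]
Since $1-\theta/M=\theta$, its gradient vanishes when $u_j=0$ and $u_k=-\theta/M^3$ for $k<j$.
Moreover, $\tau_k=1/M^3$ for $k<j$ and $\tau_j=(1-\theta)^2/M=\theta^2/M^3>0$.
Hence $\alpha=1$.
On the other hand, $\mu=1$ and
\[
\Lambda\le1+\tr K(\cT)=1+j/M^3+2/M=1+3/M.
\]
Thus $\ug\ge\theta^2/(1+3/M)^2$, which tends to $1$ as $M\to\infty$.
\end{IEEEproof}

\subsection{Comparison with the earlier arguments}

The proof in \cite{Nishida2024} derives a closed form of $J$, applies trace inequalities in four chains of estimates, and obtains the guarantee from the theorem of \cite{Bian2017}.
Each chain replaces $\lambda_i[Z^{-1}]$ by $1/\lambda_i[Z]$ for a positive definite $Z$ of order $Nn$, whereas the correct value is $1/\lambda_{Nn-i+1}[Z]$.
The order is immaterial in an unweighted trace, but it matters once the terms are weighted by $\lambda_i[L]$.
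The resulting estimate $\rho_j(\cS)\ge\tau_j/\Lambda^2$ fails in the first example of Section~\ref{subsec:counter}.
It is used in \cite{Nishida2024} for $\gamma$ as well as for $\alpha$, so the bound $\gamma\ge\ug$ and the guarantee also needed a new proof.
The proof above uses no closed form of $J$ for general sets, no trace inequality, and no result from \cite{Bian2017}.

The strong convexity bound of \cite{Elenberg2018}, in block form, is
\[
\gamma\ge\frac{\lambda_{Nm}[H]}{\max_{\omega}\lambda_1[I+K(\{\omega\})]}.
\]
It does not imply $\gamma\ge\ug$ in general.
To see this, take the scalar plant $A=B=x_0=1$ with $N=2$, $R_k=1$, $Q_0=Q_1=0$, and $Q_2=\kappa>0$.
Then $\tau_0=\tau_1$, $\mu=1+\kappa$, and $H$ has eigenvalues $1$ and $\Lambda=1+2\kappa$.
The bound above equals $1/(1+\kappa)$ and tends to zero as $\kappa$ grows, while $\ug>1/4$.
Lemma~\ref{lem:deadbeat} closes this gap and gives $\gamma\ge\mu/\Lambda>1/2$.
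In the same example, $f(\{0\})=f(\{1\})=\kappa^2/\mu$ and $f(\cT)=2\kappa^2/\Lambda$, so the bound $\nu\ge\mu/\Lambda$ is attained.

\section{Conclusion}\label{sec:conclusion}

We have revisited the greedy guarantee of \cite{Nishida2024} for the sparsity-constrained LQR problem.
The curvature bound stated there is false.
Two trial inputs, a gradient step and a deadbeat input, have given the rest of the theorem with a larger bound on the submodularity ratio, and a valid bound on the superadditivity ratio in place of the curvature bound.
The performance guarantee itself remains true under its original assumption, and it holds for every schedule with $d$ actuation times.

\end{document}
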